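# Guarding a Large Convex Target against a Sequence of Slower Intruders Takes Asymptotically No More Defenders than Guarding It against One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex target in $\mathbb R^d$ is surrounded by a sensing layer of width $\rho_T$. Intruders of speed $\nu<1$ enter the layer one at a time, each as soon as its predecessor is gone. A coordinated team of unit-speed defenders sees the current intruder and must never allow a breach. The intruders may observe everything, choose their entry points and maneuver freely; one that retreats out of the layer counts as stopped. We prove that, for a fixed convex body and a fixed $\nu$, as $\rho_T\to0$ the smallest team that succeeds forever is $1+o(1)$ times the smallest team that stops a single intruder. For a target of surface area $A$ in $\mathbb R^3$, its size is $\big(\tfrac{2}{3\sqrt3}+o(1)\big)A\,(\nu/\rho_T)^2$. The proof shows that a covering formation can contract toward a new attack and undo its previous contraction simultaneously, with arbitrarily little extra speed. By contrast, repeated attacks can double the team needed for a target thinner than $\rho_T/\nu$. In dimensions two and three, two simultaneous intruders raise the asymptotic team size by at least 32%.

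## I. Introduction

Guarding a target is one of the original differential games of Isaacs [1]. For a single intruder the game is well understood. A faster defender can confine the intruder to essentially its initial Apollonius circle [2], and teams can combine their dominance regions or close in from two sides [3], [4]. A standing defense has a harder job, because it must meet each attack from wherever the previous attack left it.

Pourghorban, Dorothy, Shishika, Von Moll and Maity [5] isolated this difficulty. In their game, one defender guards a disc, and a new intruder appears at the moment the preceding one is captured or breaches. In their parameter regime, a defender at the center stops any single intruder. Yet their strategy captures a long-run fraction $1/(2-p^*)$, where $p^*$ is the probability that one capture is followed by another. The loss arises because every capture displaces the defender, and a doomed intruder maneuvers to make the displacement worse. Later papers study periodic arrivals, conical environments and turning constraints, again with one defender [6]–[8]. Adler et al. [9] consider several defenders against sequences of attacks that do not react to them.

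This paper asks how much that loss costs in defenders. Let $k_1$ be the smallest team that stops one intruder, and let $k_\infty$ be the smallest team that stops every sequence of intruders. Two teams working in shifts give $k_\infty\le2k_1$. A team of about $k_1$ defenders has almost no margin. Some of its members need nearly the whole warning time to reach an attack, and the next attack leaves no time to regroup. We show that such a team nevertheless suffices for a large convex target.

The closest earlier results concern *eternal domination* of graphs [10]. There, an attacker names a vertex, every guard moves at most one step, and some guard must land on that vertex. Cycles need no extra guards, whereas paths need a constant fraction more [11]. On large grids, the eternal and the ordinary domination numbers are asymptotically equal [12], [13]. From these works we borrow the idea of shifting a periodic pattern and exchanging guards through reserves along its boundary. Their strategies, however, are told the attacked point before the guards move. A maneuvering intruder can leave that point undecided, so several defenders may have to converge on it, and a rigid shift does not allow this.

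The main contributions are as follows.

(i) For every fixed convex body in $\mathbb R^d$, $d\ge2$, with surface area $A$, and every fixed $\nu\in(0,1)$, we prove
$$k_\infty\sim k_1\sim\vartheta_{d-1}\,A\,(\nu/\rho_T)^{d-1}\qquad(\rho_T\to0).$$
Here $\vartheta_n$ is the least number of unit balls per unit volume that cover $\mathbb R^n$, and a retreating intruder counts as stopped. The planar case is elementary. The substance is $d\ge3$, and the proof needs no knowledge of the optimal covering.

(ii) On a hyperplane, we give a causal rule by which any covering formation answers an unending sequence of maneuvering attacks. It needs arbitrarily little extra speed and keeps the formation within a bounded distance of a translate of itself.

(iii) We show that the factor two is attained by thin targets. For $d=2,3$, we also show that the conclusion of (i) fails once two intruders may enter together.

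Section II formulates the game and treats one intruder. Sections III and IV construct the defense of a hyperplane and of a bounded flat target. Section V proves the main theorem, Section VI examines its restrictions, and Section VII concludes.

*Notation:* We put $n=d-1$, $x_+=\max(x,0)$, and $e(v)=v/|v|$ with $e(0)=0$. The closed ball is $B(c,r)$, and $\omega_n$ is the volume of the unit ball of $\mathbb R^n$. The least number of closed balls of radius $s$ that cover a set $T$ is $N(T,s)$.

## II. Problem Formulation

The target $K\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. Its boundary has $n$-dimensional measure $A$. As in [5], the *Target Sensing Region* (TSR) consists of the points outside $K$ within distance $\rho_T$ of it.

An intruder appears at distance $\rho_T$ from $K$ and follows a path $x_A(t)$ of speed at most $\nu$. The defenders have speed at most $1$ and may move anywhere, including through $K$. The *game* against this intruder ends in one of three ways:

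- *capture*, when its position coincides with that of a defender;
- *breach*, when it reaches $K$ and is not captured at that instant;
- *retreat*, when it leaves through the outer boundary of the TSR.

The next intruder then appears immediately. We assume that only finitely many appear in any bounded time interval.

A defender strategy consists of initial positions and a nonanticipative rule: the positions at time $t$ depend only on the intruders' paths up to time $t$. We write $k_1$ for the least number of defenders that prevent a breach for every path of one intruder. We write $k_\infty$ for the least number that do so for every sequence of paths. Since all paths are allowed, an upper bound on $k_\infty$ holds for every arrival law, every intruder sensing radius, and every form of cooperation among the intruders.

### A. Parametric Assumptions

Throughout, $0<\nu<1$. The *warning time* is
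$$s=\rho_T/\nu .$$
No intruder reaches $K$ in less time. Limits are taken as $\rho_T\to0$ with $K$ and $\nu$ fixed. Equivalently, the target is dilated while the sensing range stays fixed.

The covering constant is
$$\vartheta_n=\inf_{P\ge1}\frac{N([0,P]^n,1)}{P^n}. \tag{1}$$
Thus $\vartheta_1=1/2$, and $\vartheta_2=2/(3\sqrt3)$ by Kershner's theorem [14].

### B. One Intruder and the Covering Number

For $y\in\partial K$, a *radial intruder aimed at $y$* enters on an outer normal at $y$ and moves straight to $y$ at speed $\nu$. Its nearest point in $K$ is always $y$. If it is captured at time $t$, its captor started within distance $t+\nu(s-t)\le s$ of $y$. Hence:

$$\text{only a defender starting in }B(y,s)\text{ can stop a radial intruder aimed at }y. \tag{2}$$

The next lemma is a form of the familiar dominance-region criterion. Its second part is the usual two-guard alternation; compare [11].

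**Lemma 1.** $k_1=N(\partial K,s)$ and $k_1\le k_\infty\le2k_1$. △

*Proof.* By (2), $k_1\ge N(\partial K,s)$. Conversely, let the balls $B(c_j,s)$ cover $\partial K$. After projecting the centers onto $K$, we may assume $c_j\in K$.

Define $f_j(y)=y$ on $\partial K\cap B(c_j,s)$, and $f_j(x)=c_j$ on the outer boundary of the TSR. This map is $1/\nu$-Lipschitz, because $|y-c_j|\le s\le|y-x|/\nu$. By Kirszbraun's theorem [15], a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. Extend $f_j$, and compose it with the nearest-point projection onto $K\cap B(c_j,s)$.

Let defender $j$ occupy $f_j(x_A(t))$. Its speed is at most $1$, and an intruder reaching $\partial K$ meets a defender. This proves the formula for $k_1$.

Now take two such teams. One plays while the other returns to the points $c_j$, which takes time at most $s$. After a retreat, the playing team is back at the $c_j$ and plays again. Any other game lasts at least $s$, since all defenders stay in $K$, and the teams then exchange roles. ∎

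A tight covering does not let the team assign each intruder to one defender. Suppose the boundary is a hyperplane, and a defender stands on it at distance $a$ from the point beneath the entering intruder. That defender wins the race to every boundary point exactly when
$$a\le\min_{u\ge0}\Big(\nu^{-1}\sqrt{\rho_T^2+u^2}-u\Big)=s\sqrt{1-\nu^2}.$$
Covering with this smaller radius costs a factor $(1-\nu^2)^{-n/2}$.

### C. Holding a Set

To combine teams, we use a stronger requirement. Let $T\subset\mathbb R^d$ be compact. Allow each intruder to start anywhere at distance at least $\rho$ from $T$, follow any observed path of speed at most $\nu$, and end its game at any moment. A team *holds* $T$ if, whenever the intruder is in $T$, some defender is at the same point. Let $\kappa(T;\rho,\nu)$ be the least size of such a team.

Teams holding different sets can operate independently. Therefore
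$$k_\infty\le\kappa(\partial K;\rho_T,\nu),\qquad \kappa(T\cup T';\rho,\nu)\le\kappa(T;\rho,\nu)+\kappa(T';\rho,\nu). \tag{3}$$
Small leftover sets will be handled by the following crude bound.

**Lemma 2.** $\kappa(T;\rho,\nu)\le N\big(T,(1-\nu)\rho/(2\nu)\big)$. △

*Proof.* Put one defender in each covering ball. It runs toward the intruder's nearest point in that ball and, after meeting this point, moves with it. The point has speed at most $\nu$, and the initial gap is at most $(1-\nu)\rho/\nu$. They therefore meet within time $\rho/\nu$, which is no later than the intruder can reach $T$. ∎

## III. Defense of a Hyperplane

Call $X\subset\mathbb R^n$ a *unit covering* if every point of $\mathbb R^n$ is within distance $1$ of a point of $X$. In this section we move such a formation by maps of $\mathbb R^n$ that are onto and $1$-Lipschitz. Every such map takes unit coverings to unit coverings.

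### A. Pleats

**Definition 1 (Pleat).** The pleat with center $y$ and depth $r\ge0$ is the map
$$\varphi_{y,r}(p)=y+(|p-y|-r)_+\,e(p-y).\qquad\triangle$$

It describes what happens when all defenders run toward $y$ for time $r$. It is the soft-thresholding map of convex analysis. It is onto and $1$-Lipschitz in $p$, and it is also Lipschitz in $(y,r)$. It moves each point by at most $r$ and collapses $B(y,r)$ to $y$.

A pleat of depth $1$ thus brings a defender to $y$ and leaves a covering behind. Pleats cannot be allowed to pile up, however, because they draw in ever more of the formation. We must open an old pleat while forming the new one. Doing just these two things may require speed $2$. We add a third unit velocity, a translation of the whole formation, and the total speed drops back to $1$.

**Lemma 3.** If $u+v+w=0$, then $|e(u)+e(v)+e(w)|\le1$. △

*Proof.* If one of the vectors vanishes, the sum is zero. Otherwise they are the directed sides of a possibly degenerate triangle, with angles $\alpha_1,\alpha_2,\alpha_3$. By a classical identity, the squared norm equals
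$$3-2(\cos\alpha_1+\cos\alpha_2+\cos\alpha_3)=1-8\sin\tfrac{\alpha_1}2\sin\tfrac{\alpha_2}2\sin\tfrac{\alpha_3}2\le1.\qquad∎$$

### B. Exchanging Old Pleats for a New One

In the next theorem, $y(t)$ represents the point beneath the intruder. The depth $r(t)$ grows from $0$ to $1$ as the intruder approaches. Neither is known in advance, and $r$ need not be monotone.

**Theorem 1.** Fix $\sigma,\eta>0$ and a unit covering $X\subset\mathbb R^n$. In each game, let $y(t)\in\mathbb R^n$ and $r(t)\in[0,1]$ be Lipschitz inputs, with $r=0$ at the start of the game and
$$\dot r^2+|\dot y|^2\le\sigma^2\quad\text{almost everywhere on }\{r>0\}. \tag{4}$$
There is a nonanticipative rule producing maps $\Phi_t:\mathbb R^n\to\mathbb R^n$ and vectors $a(t)$, with $\Phi_0$ the identity and $a(0)=0$, such that:

(a) whenever $r(t)=1$, some $p\in X$ satisfies $\Phi_t(p)=y(t)$;

(b) $|\Phi_t(p)-p-a(t)|\le2$ for all $p$ and $t$;

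(c) over the whole sequence of games, $t\mapsto\Phi_t(p)$ is $(1+\eta)\sigma$-Lipschitz and $a$ is $\sigma$-Lipschitz. Both are constant on any interval where $r=0$. △

*Proof.* **The rule.** We maintain a finite stack of old pleats $(z_1,h_1),\dots,(z_J,h_J)$, initially empty, and set
$$\Psi_t(p)=a(t)+\varphi_{z_J,h_J}\circ\dots\circ\varphi_{z_1,h_1}(p),\qquad \Phi_t=\varphi_{y(t),r(t)}\circ\Psi_t .$$

Let $H_i$ be the total depth of the stack when game $i\ge1$ starts, and put $\delta_i=2^{-i}$. During this game define
$$\mu(t)=\min\Big\{H_i,\ \max_{t'\le t}\,(r(t')-\delta_i)_+\Big\},$$
where $t'$ ranges over the current game. This is the depth that has been removed from the stack by time $t$. For almost every $t$,
$$\dot\mu=0,\qquad\text{or}\qquad \dot\mu=\dot r>0\ \text{ and }\ r\ge\delta_i. \tag{5}$$

Depth is removed from the top of the stack. With $z(t)=a(t)+z_J$, let
$$\dot h_J=-\dot\mu,\qquad \dot a=\dot\mu\,w(z-y),\qquad w(v)=\frac{v}{\max(|v|,\eta\delta_i/2)}. \tag{6}$$
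Since $w$ is Lipschitz, this equation has a unique solution, which depends only on the past. When $h_J$ reaches $0$, delete that pleat and continue with the one below it. While the stack is empty, $a$ is constant.

If the game ends with $r>0$, put $(y-a,r)$ on top of the stack. Because $\varphi_{y,r}(a+p)=a+\varphi_{y-a,r}(p)$, the map $\Phi_t$ does not jump when the next game starts.

**Proof of (a).** The map $\Psi_t$ is onto and $1$-Lipschitz. Hence some $p\in X$ has $|\Psi_t(p)-y|\le1$, and $\varphi_{y,1}$ sends $\Psi_t(p)$ to $y$.

**Proof of (b).** The total depth of all pleats in $\Phi_t$ is $H_i-\mu+r$. If $\mu=H_i$, this is at most $1$. Otherwise $\mu\ge r-\delta_i$, and it is at most $H_i+\delta_i$. By induction, the total depth never exceeds $1+\sum_i\delta_i=2$. Each pleat moves a point by at most its depth.

**Proof of (c).** The claims about $a$ follow from (4)–(6). Fix $p$ and put $q(t)=\Psi_t(p)$. The pleats below the top one do not change. Thus, almost everywhere,
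$$\dot q=\dot\mu\,\big(w(z-y)+e(q-z)\big), \tag{7}$$
with $\dot q=0$ when the stack is empty.

The path $\Phi=\Phi_t(p)$ is locally Lipschitz, so it suffices to bound its derivative almost everywhere. On $\{r=0\}$ we have $\Phi=q$ and $\dot\mu=0$, so $\dot\Phi=0$. On $\{r>0,\ |q-y|\le r\}$ we have $\Phi=y$, so $|\dot\Phi|\le\sigma$.

It remains to treat $|q-y|>r>0$, where $\Phi=q+r\,e(y-q)$. Put
$$V=\dot q+\dot r\,e(y-q),\qquad \alpha=r/|q-y|\in(0,1).$$
Let $\parallel$ and $\perp$ denote components parallel and orthogonal to $q-y$. Since $V_\perp=\dot q_\perp$,
$$\dot\Phi=V+\alpha(\dot y-\dot q)_\perp=(1-\alpha)V+\alpha\,(V_\parallel+\dot y_\perp).$$
Consequently $|\dot\Phi|^2\le|V|^2+|\dot y|^2$. By (4), it is enough to show $|V|\le(1+\eta)|\dot r|$.

If $\dot\mu=0$, then $|V|=|\dot r|$. Otherwise (5) and (7) give
$$V=\dot r\,\big(w(z-y)+e(q-z)+e(y-q)\big).$$
If $|z-y|\ge\eta\delta_i/2$, then $w(z-y)=e(z-y)$, and Lemma 3 gives $|V|\le|\dot r|$. If $|z-y|<\eta\delta_i/2$, we use $|q-y|>r\ge\delta_i$ to obtain
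$$|e(q-z)-e(q-y)|\le\frac{2|z-y|}{|q-y|}\le\eta .$$
Together with $|w|\le1$, this gives the required bound. ∎

**Remark 1.** The deformation of the formation stays bounded, but the translation $a(t)$ need not. The intruders may drag the entire formation in one direction indefinitely. The next section absorbs this drift.

## IV. Defense of a Bounded Flat Target

We cut the target into cells, each carrying its own copy of a periodic covering. When one cell must shift, its whole row shifts with it and a neighboring row shifts the opposite way. The two rows form a closed conveyor belt. This is the only step that needs $n\ge2$. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^d$.

**Theorem 2.** Let $n\ge2$ and $0<\nu<1$. For every closed cube $C\subset\mathbb R^n$,
$$\limsup_{\rho\to0}\ (\rho/\nu)^n\,\kappa(C;\rho,\nu)\le\vartheta_n\operatorname{vol}(C).\qquad\triangle$$

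*Proof.* Fix $\varepsilon>0$ and $\nu'\in(\nu,1)$. Put $\sigma=\nu/\nu'$, and choose $\eta,\beta>0$ with $(1+\eta)\sigma=1-\beta$. Rescale space and time by the same factor so that $\rho=\nu'$.

By (1), there are $P\ge1$ and a $P\mathbb Z^n$-periodic unit covering $X$ with $m\le(\vartheta_n+\varepsilon)P^n$ points in $[0,P)^n$. Let $M$ be a large even integer and $\mathcal B=[0,M^2P]^n$. We will show that
$$\kappa(\mathcal B;\nu',\nu)\le mM^{2n}+O(M^{2n-1}), \tag{8}$$
where the implied constants do not depend on $M$. Set
$$D=2P\sqrt n+2,\qquad D'=D+MP,\qquad W=D/\beta+4 .$$

**Step 1: cells and their inputs.** The *cells* are
$$Q_j=MP\,(j+[0,1)^n),\qquad j\in\{0,\dots,M-1\}^n .$$
A cell is *outer* if its closure meets the relative boundary of $\mathcal B$, and *inner* otherwise. The *core* of an inner cell is the closed concentric cube at distance $W$ from its faces.

For an inner cell, let $y_j(t)$ be the point of its core nearest to $x_A(t)$, and put
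$$r_j(t)=\big(1-|x_A(t)-y_j(t)|/\nu'\big)_+ .$$
For an outer cell put $r_j=0$ and $y_j=0$. Every $r_j$ vanishes when a game starts. Projection onto a convex set is firmly nonexpansive, so
$$|\dot y_j|^2+|\dot x_A-\dot y_j|^2\le|\dot x_A|^2\le\nu^2 .$$
Hence $\dot r_j^2+|\dot y_j|^2\le\sigma^2$.

Call cell $j$ *active* when $r_j>0$. Distinct cores are at least $8$ apart, and a cell is active only within distance $1$ of its core. Every bounded time interval therefore splits into finitely many intervals, in each of which at most one cell is ever active.

**Step 2: belts.** Each cell runs its own copy of Theorem 1, with outputs $\Phi^j_t$ and $a^j(t)$.

For a direction $i$, let $i'$ be the next direction in cyclic order. Pair the rows of cells parallel to axis $i$ so that partner rows have $i'$-indices $2h$ and $2h+1$ and agree in their other transverse indices. Call each pair an *$i$-belt*. Define vectors $b^j$ and $c^j$ by
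$$b^j_i=\sum_{l\text{ in the }i\text{-belt of }j}(-1)^{\,j_{i'}-l_{i'}}\,a^l_i,\qquad c^j=b^j-a^j .$$
Thus $b^j_i$ is the same for all cells of a row parallel to axis $i$, and it has the opposite sign in the partner row.

The input of cell $j$ is $(y_j-c^j,\ r_j)$. This definition is not circular. The vector $c^j$ involves only other cells, so it is constant on an interval in which only $j$ can be active. We construct the motion successively on the intervals of Step 1, and (4) holds on each.

For $p\in X$, define the *site*
$$\xi^j_p(t)=\Phi^j_t(p)+c^j(t).$$
The sites have three properties.

- **(S1)** $|\xi^j_p-p-b^j|\le2$, by Theorem 1(b).
- **(S2)** If the intruder is in the core of cell $j$, it coincides with a site of that cell, by Theorem 1(a).
- **(S3)** Every site and every $b^j$ has speed at most $1-\beta$.

For the active cell $l$, (S3) is Theorem 1(c). Any other cell $j$ moves rigidly with velocity $\dot b^j$. The $i$-th coordinate of this velocity is $0$ or $\pm\dot a^l_i$, so its norm is at most $\sigma$.

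**Step 3: sites on duty.** At each integer time, declare $\xi^j_p$ *on duty* until the next integer time if $p+b^j\in Q_j$.

Fix $\bar p\in X\cap[0,P)^n$, and let $v=\lfloor(\bar p+b^j)/P\rfloor$, with the floor taken coordinatewise. In the class of $\bar p$ modulo $P\mathbb Z^n$, the sites on duty are given by
$$p=\bar p+P\,(Mj+u-v),\qquad u\in\{0,\dots,M-1\}^n. \tag{9}$$
In total, exactly $mM^{2n}$ sites are on duty.

Between consecutive integer times, each coordinate of $v$ changes by at most one. At the later time, perform these changes in (9) one coordinate after another. A site on duty both before and after the update remains on duty throughout it, because (9) is a product set.

Divide every face of a cell into $M^{n-1}$ *tiles* of side $P$. Raising $v_i$ by one relieves one site at each tile of the upper $i$-face and recruits one site at each tile of the lower $i$-face. Lowering $v_i$ does the reverse. During an update, every coordinate of $\bar p+b^j-Pv$ lies in $[-1,P+1]$. By (S1), each affected site is therefore within distance $D$ of the center of its tile.

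**Step 4: depots.** Place a *depot* at the center of every tile shared by two cells. If the tile is normal to axis $i$, the two cells have the same $b_i$. Recruitments and reliefs at this depot thus balance exactly at every update.

A tile on the boundary of $\mathcal B$ lies at the end of a row. It shares a depot with the corresponding tile at the same end of the partner row. We put this depot at the center of either tile, so the affected sites are within distance $D'$ of it. For each class, the cumulative difference between recruitments and reliefs there is
$$\pm\Big(\Big\lfloor\frac{\bar p_i+b^j_i}{P}\Big\rfloor+\Big\lfloor\frac{\bar p_i-b^j_i}{P}\Big\rfloor\Big)\in\{-1,0,1\}.$$
So at every depot, cumulative recruitments exceed cumulative reliefs by at most $m$. Also, at most $2m$ reliefs occur there per update.

Initially, put a defender on every site on duty. When a site is recruited, a defender leaves the depot, runs toward the site, and moves with it after meeting it. By (S3), their distance decreases at rate at least $\beta$ until they meet. When a site is relieved, its defender goes to the depot of the tile where the relief occurs. This trip takes at most $2D$ for an inner cell and at most $2D'$ for an outer cell, even if the defender had not yet caught up with its site.

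A depot serving only inner cells is thus waiting for at most $2m(2D+1)$ relieved defenders at any update. An initial stock of $m(4D+3)$ never runs out. A stock of $m(4D'+3)$ suffices for every other depot.

**Step 5: the cores are held.** Suppose $\xi^j_p(t)$ lies in the core of cell $j$. By (S1), (S3) and the choice of $W$, we have $p+b^j(t')\in Q_j$ for all nonnegative $t'\in[t-D/\beta-1,\,t]$. The site has therefore been on duty since time $0$ or for at least $D/\beta$. In either case, its defender is on it at time $t$. By (S2), the team holds every core.

**Step 6: counting.** There are $O(M^{2n-1})$ depots with stock $O(1)$, and $O(M^{2n-2})$ depots with stock $O(M)$. The part of $\mathcal B$ outside the cores consists of the outer cells and of layers of width $W$ along the faces of the inner cells. By Lemma 2, its closure is held by $O(M^{2n-1})$ further defenders. This proves (8).

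Now fix $M$ so large that the right side of (8) is at most $(\vartheta_n+2\varepsilon)\operatorname{vol}(\mathcal B)$. As $\rho\to0$, the side of the rescaled cube $C$ tends to infinity. Fill it with copies of $\mathcal B$, apart from a layer of bounded width, and apply Lemma 2 to that layer. In the original units, (3) gives
$$\kappa(C;\rho,\nu)\le(\vartheta_n+2\varepsilon+o(1))\operatorname{vol}(C)\,(\nu'/\rho)^n .$$
Letting $\varepsilon\to0$ and $\nu'\to\nu$ completes the proof. ∎

## V. Analysis of the Game

### A. Planar Targets

For $d=2$, the boundary is already a closed belt. It is enough to combine the two-sided approach of [3] with the rotation strategy for cycles [11].

**Lemma 4.** If $d=2$, then $k_\infty\le\lceil A/(2s)\rceil+1$. The strategy remains valid if games may end at arbitrary moments. △

*Proof.* Keep this many defenders on $\partial K$, with every gap between neighbors of arc length at most $2s$. Define the *slack* of a gap as $2s$ minus its length. The total slack is at least $2s$.

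Let $y(t)$ be the point of $K$ nearest to the intruder. It moves along $\partial K$ at speed at most $\nu$. Unless it starts on a defender, it starts inside a gap of length $g>0$. The other gaps then have total slack at least $g$.

Move the two ends of the attacked gap toward each other at unit speed. Let the other gaps grow at total rate $2$, in proportion to their slacks at the start of the game. Going around the curve, the defenders' signed velocities increase from $-1$ to $1$, so they are admissible. One of the two end defenders meets $y(t)$ within time $g/2\le s$. Until then, no gap grows by more than its slack.

From that moment on, all defenders move along the curve with the signed speed of $y(t)$. An intruder that reaches $K$ meets a defender, and all gaps are at most $2s$ at all times. ∎

### B. Nearly Flat Patches

**Lemma 5.** For every $\varepsilon\in(0,1)$ there are finitely many disjoint compact sets $S_h\subset\partial K$ with the following properties. In suitable orthonormal coordinates, each $S_h$ is the graph of an $\varepsilon$-Lipschitz function over a closed cube $C_h\subset\mathbb R^n$. If $R$ is the closure of $\partial K\setminus\bigcup_hS_h$, then
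$$\frac{A-\varepsilon}{1+\varepsilon}\le\sum_h\operatorname{vol}(C_h)\le A,\qquad \limsup_{t\to0}\,t^nN(R,t)\le c_K\,\varepsilon,$$
where $c_K$ depends only on $K$. △

*Proof.* At almost every boundary point, $K$ has a unique supporting hyperplane. Near such a point, $\partial K$ is the graph over that hyperplane of a convex function whose subgradients tend to zero at the point. The function is thus $\varepsilon$-Lipschitz on all sufficiently small cubes centered there.

The graphs over these cubes have measure comparable to the $n$-th power of their diameter. By Vitali's covering theorem [16], finitely many disjoint ones cover all of $\partial K$ except a set of measure at most $\varepsilon$. Their rims have measure zero, so $R$ has measure at most $\varepsilon$. The measure of $S_h$ lies between $\operatorname{vol}(C_h)$ and $(1+\varepsilon)\operatorname{vol}(C_h)$, which gives the first claim.

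The surface $\partial K$ is bi-Lipschitz equivalent to a sphere. For small $t$, an open ball of radius $t/2$ centered on it therefore contains surface measure at least $t^n/c_K$. Choose a maximal $t$-separated subset of $R$. It has at least $N(R,t)$ points. The open balls of radius $t/2$ about these points are disjoint and lie in the $t$-neighborhood of $R$. Since $R$ is closed, the surface measure of that neighborhood tends to the measure of $R$. ∎

### C. Team Size and Percentage of Breach

**Theorem 3 (Main result).** Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with surface area $A$, and let $0<\nu<1$. With $s=\rho_T/\nu$,
$$\lim_{\rho_T\to0}s^{d-1}k_\infty=\lim_{\rho_T\to0}s^{d-1}k_1=\vartheta_{d-1}A .$$
A team of the same asymptotic size can also force every game to end, by capture or retreat, within a bounded time. △

*Proof.* Take the patches of Lemma 5, with $\varepsilon$ so small that $\lambda=1+\varepsilon$ satisfies $\lambda^2\nu<1$.

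*Lower bound.* For small $s$, a ball of radius $s$ meets at most one patch. The balls that cover $S_h$ project to a covering of $C_h$. By Lemma 1 and (1),
$$s^nk_\infty\ge s^nk_1\ge\vartheta_n\sum_h\operatorname{vol}(C_h)\ge\vartheta_n\frac{A-\varepsilon}{1+\varepsilon}.$$

*Upper bound.* For $d=2$, use Lemma 4. Now let $d\ge3$. Extend the function defining $S_h$ to an $\varepsilon$-Lipschitz function $g$ on $\mathbb R^n$, and put
$$F(u,z)=\lambda\,(u,\ z-g(u)),\qquad u\in\mathbb R^n,\ z\in\mathbb R .$$
Then $F$ is $\lambda^2$-Lipschitz, $F^{-1}$ is $1$-Lipschitz, and $F(S_h)=\lambda C_h$.

The image of an intruder under $F$ has speed at most $\lambda^2\nu$ and starts at distance at least $\rho_T$ from $\lambda C_h$. Defenders playing against this image are carried back by $F^{-1}$ to admissible defenders. Hence
$$\kappa(S_h;\rho_T,\nu)\le\kappa(\lambda C_h;\rho_T,\lambda^2\nu).$$
Apply Theorem 2 to each patch and Lemma 2 to $R$. By (3),
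$$\limsup_{\rho_T\to0}s^nk_\infty\le\lambda^{3n}\vartheta_nA+\Big(\frac2{1-\nu}\Big)^nc_K\,\varepsilon .$$
Letting $\varepsilon\to0$ proves both limits.

Finally, these strategies tolerate games that end at arbitrary moments. We may therefore add one defender who starts in $K$ and always runs toward the current intruder. It closes the distance at rate at least $1-\nu$, so every game ends within time $(\operatorname{diam}K+2\rho_T)/(1-\nu)$. ∎

The theorem locates the team size at which the percentage of breaching intruders falls to zero.

**Corollary 1.** Fix $K$, $\nu$ and $\varepsilon>0$, and let $\rho_T$ be sufficiently small.

(a) With $k\ge(1+\varepsilon)k_1$ defenders, the percentage of breach is zero for every arrival law and every intruder behavior. If intruders are not allowed to leave the TSR, all of them are captured.

(b) With $k<k_1$ defenders, intruders that see the defenders and choose their entry points can all breach. Radial intruders with independent uniform entry points each breach with probability bounded away from zero. △

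*Proof.* Part (a) is Theorem 3.

For (b), Lemma 1 and compactness give $\delta>0$ such that any $k$ positions leave some $y\in\partial K$ farther than $s+\delta$ from all of them. Here it suffices to consider positions in $K$, by projection. By (2), a radial intruder aimed within $\delta$ of $y$ breaches. Projection onto $K$ is $1$-Lipschitz, so the corresponding entry points include all those within $\delta$ of some point of the outer boundary of the TSR. The probability of such a set is bounded below uniformly. ∎

## VI. Variations of the Game

### A. Thin Targets

The convergence in Theorem 3 is not uniform over shapes. The following example is the continuous counterpart of the result for paths in [11].

**Proposition 1.** For every $d\ge2$, $s>0$ and integer $m\ge1$, some convex body in $\mathbb R^d$ has $k_1=m$ and $k_\infty=2m$. △

*Proof.* Take a cylinder of length $(2m-\tfrac12)s$. If its radius is small enough, $m$ balls of radius $s$ cover it, so $k_1\le m$.

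Choose axial coordinates $u_1<\dots<u_{2m}$ along the cylinder with consecutive differences greater than $s$. Send radial intruders perpendicular to the axis at these coordinates, in this order. Each game lasts at most $s$. For $j>i$, the captor of intruder $i$ has at most $(j-i)s$ time to reach intruder $j$, while $u_j-u_i>(j-i)s$. The $2m$ captors must therefore be distinct. Lemma 1 now gives $2m\le k_\infty\le2k_1\le2m$. ∎

### B. Two Simultaneous Intruders

In dimensions two and three, a single simultaneous pair costs more than an infinite sequence.

**Proposition 2.** Fix $K$ and $\nu$. If $k$ defenders can stop every pair of radial intruders entering at the same time, then, as $\rho_T\to0$,
$$k\ge(1-o(1))\,\frac{2A}{(1+2^{-n})\,\omega_n\,s^n}.$$
In particular, $k\ge(\tfrac43-o(1))k_\infty$ for $d=2$. For $d=3$, $k\ge\big(\tfrac{12\sqrt3}{5\pi}-o(1)\big)k_\infty$, where $\tfrac{12\sqrt3}{5\pi}>1.32$. △

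*Proof.* By (2), the balls of radius $s$ about the initial positions cover $\partial K$. Let $Z_j$ be the set of boundary points covered only by ball $j$.

If the intruders aim at $y,y'\in Z_j$, defender $j$ must capture both within time $s$. The two capture points are at most $s$ apart, and their nearest points in $K$ are $y$ and $y'$. Hence $Z_j$ has diameter at most $s$.

Take the patches of Lemma 5, and suppose that $k^{(h)}$ balls meet $S_h$. Every point of $S_h$ is covered at least twice or lies in some $Z_j$. Project onto $C_h$. Each ball projects to volume $\omega_ns^n$. By the isodiametric inequality, each $Z_j$ projects to volume at most $\omega_n(s/2)^n$. Thus
$$2\operatorname{vol}(C_h)\le k^{(h)}(1+2^{-n})\,\omega_ns^n .$$
For small $s$, no ball meets two patches. Sum over $h$ and let $\varepsilon\to0$. The two ratios follow from Theorem 3 and the values of $\vartheta_1$ and $\vartheta_2$. ∎

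## VII. Conclusion

We determined the asymptotic number of faster defenders needed to guard a large convex target forever against intruders that arrive one at a time. To leading order, it is the covering number required by the first intruder alone. The displacement that limits the lone defender of [5] therefore costs a large team only a vanishing fraction of its size. The formation recovers from one attack while it answers the next, and closed belts absorb the resulting drift.

The strategy uses exact positions and central coordination, and it treats a retreat as a success for the defense. We have not shown that a team of the same size can also capture sensing-limited intruders before they leave the TSR. The true order of $k_\infty-k_1$ for $d\ge3$ remains open, as does the exact constant when a fixed number of intruders may be present together.
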